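\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{myexample}{Example}
\def\C{{\mathbb C}}
\def\fro{\mathrm{F}}
\def\iu{\mathrm{i}}
\DeclareMathOperator{\cau}{\tt Cauchy}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\begin{frontmatter}

\title{Recovering complex Cauchy matrices from bounded relative perturbations: a sharp $\sqrt{\log n}$ threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How accurately can a Cauchy matrix $C$ be recovered in polynomial time from a perturbed copy $A$? We answer this question, up to constant factors, for $n\times n$ matrices with complex Cauchy points and perturbations such that $|A_{ij}-C_{ij}|\le\beta|C_{ij}|$ for a fixed $\beta$. If $\beta<1$, a convex program yields a Cauchy matrix with Frobenius error $O(\|A-C\|_\fro)$. If $\beta\ge1$, so that entries may be erased, we give a randomized algorithm with error $O(\sqrt{\log n}\,\|A-C\|_\fro)$, up to an arbitrarily small tolerance and wherever the points lie. We prove that this order is optimal unless $\mathrm{NP}=\mathrm{RP}$. In particular, the nearest complex Cauchy matrix problem of Liesen and Luce is NP-hard to approximate within a factor $c\sqrt{\log n}$, for some $c>0$.
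\end{abstract}
\end{frontmatter}

\section{Introduction}

A Cauchy matrix has entries $1/(x_i-y_j)$, so that $2n$ numbers, its Cauchy points, determine all of its $n^2$ entries. These matrices describe rational interpolation problems, and their displacement structure makes fast solvers possible \cite{GKO,KS}. The solvers take the points as input. When only inexact entries are available, the points have to be recovered first.

Liesen and Luce \cite{LL} formulated this task as the problem
\begin{equation}\label{eq:nearest}
 \inf_{x,y\in\C^n}\ \sum_{i,j=1}^n\Big|A_{ij}-\frac1{x_i-y_j}\Big|^2 .
\end{equation}
They did not solve \eqref{eq:nearest}, but fitted $x_i-y_j$ to $1/A_{ij}$ by linear least squares. Boito, Fasino and Meini \cite{BFM}, working with real matrices, placed that method in a family of projections and proposed to minimize the displacement residual $\sum_{i,j}|A_{ij}(x_i-y_j)-1|^2$ instead. The latter method is usually the most accurate in their experiments, even when some entries are pushed almost to zero. However, the error bounds in these papers either require entrywise relative errors below one or deteriorate with the spread of the entries, and neither paper allows an entry to vanish. This leaves a basic question open: can an efficient algorithm return a Cauchy matrix whose error is comparable to the size of the perturbation, for every configuration of the points?

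Problem \eqref{eq:nearest} belongs to the family of matrix nearness problems, see \cite{NP} for a recent account. Some of them, such as low-rank approximation with missing data \cite{GG}, are known to be NP-hard. We are not aware of an earlier approximation ratio for \eqref{eq:nearest} that is independent of the Cauchy points, or of an inapproximability result for it. Our algorithm follows the scheme of semidefinite relaxation and Gaussian rounding. The advantage of complex over real Gaussians in keeping linear forms away from zero was used by Luo, Sidiropoulos, Tseng and Zhang \cite{LSTZ}; see also \cite{YP} for products of linear forms. Our lower bound starts from a theorem of Guruswami and Khanna \cite{GK} on graph coloring. It encodes constraints by rigid parts that must not collide, an idea familiar from graph drawing \cite{EW}.

We answer the question above for complex points and perturbations with $|A_{ij}-C_{ij}|\le\beta|C_{ij}|$, where $\beta$ is fixed. Section \ref{sec:prelim} shows that the least squares methods of \cite{LL,BFM} can amplify the perturbation by a factor of order $\sqrt n$ or more, whereas a constant factor is achievable when $\beta<1$. Section \ref{sec:upper} presents an algorithm that, for every $\beta$, returns a Cauchy matrix $\widehat C$ with
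\[
 \|\widehat C-C\|_\fro=O\big((1+\beta)\sqrt{\log n}\,\big)\,\|A-C\|_\fro ,
\]
up to an arbitrarily small tolerance (Theorem \ref{thm:upper}). The same theorem covers additive noise of uniform size. Section \ref{sec:lower} proves that the order $\sqrt{\log n}$ cannot be improved for any $\beta\ge1$, unless $\mathrm{NP}=\mathrm{RP}$ (Theorem \ref{thm:lower} and Corollary \ref{cor:threshold}). In particular, no polynomial-time algorithm solves \eqref{eq:nearest} within a constant factor unless $\mathrm P=\mathrm{NP}$. The Appendix deals with finite precision.

Two restrictions should be kept in mind. The upper bound grows with $\beta$, so it does not match the lower bound for \eqref{eq:nearest} when arbitrarily large outliers are allowed. Also, both main theorems concern complex points. With real points we obtain guarantees only for perturbations that preserve signs.

\subsection{Notation}

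We write $\|\cdot\|_\fro$ for the Frobenius norm, $\iu$ for the imaginary unit, $\log$ for the natural logarithm, and $t_+=\max\{t,0\}$. For $z=[x;y]\in\C^{2n}$ we put
\[
 d_{ij}(z)=x_i-y_j=b_{ij}^Tz,\qquad b_{ij}=e_i-e_{n+j}.
\]
If no $d_{ij}(z)$ vanishes, $\cau(z)$ is the matrix with entries $1/d_{ij}(z)$. Cauchy points are complex unless stated otherwise, and they may be repeated within $x$ or within $y$. In statements on running time, inputs have rational real and imaginary parts. Constants implied by $O(\cdot)$ in the proofs are absolute.

\section{Preliminaries on recovery factors and small perturbations}\label{sec:prelim}

Let $C=\cau(z)$. We call $A$ a {\em $\beta$-perturbation} of $C$ if
\begin{equation}\label{eq:beta}
 \frac{|A_{ij}-C_{ij}|}{|C_{ij}|}=|A_{ij}d_{ij}(z)-1|\le\beta\qquad\text{for all } i,j .
\end{equation}
With $\beta<1$, this is the hypothesis of \cite[Thms.\ 3.5 and 3.6]{LL} and \cite[Thm.\ 2.1]{BFM}. With $\beta\ge1$, an arbitrary and unknown set of entries may be replaced by zeros.

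A Cauchy matrix $\widehat C$ {\em recovers $C$ with factor} $\gamma$ if $\|\widehat C-C\|_\fro\le\gamma\|A-C\|_\fro$. By the triangle inequality, this factor differs by at most one from the ratio $\|A-\widehat C\|_\fro/\|A-C\|_\fro$. A minimizer of \eqref{eq:nearest}, when it exists, has factor at most $2$. The obstacle to accurate recovery is therefore only computational.

\begin{myexample}\rm
Let $n$ be even and $0<t<1$. Take $x_i=0$, $y_1=-t$, and $y_j=-1$ for $j\ge2$. Let $A_{i1}=C_{i1}$ and $A_{ij}=1+(-1)^i\delta$ for $j\ge2$. Algorithm 2 of \cite{LL} and Algorithm 4 of \cite{BFM} minimize $\sum w_{ij}(x_i-y_j-1/A_{ij})^2$ with $w_{ij}=1$ and $w_{ij}=A_{ij}^2$, respectively. To first order in $\delta$, they leave $y$ unchanged and return
\[
 \hat x_i=-(-1)^i\delta\,\frac{n-1}{n-1+w},
\]
where $w=1$ or $w=t^{-2}$. The error in the entry $(i,1)$ is $|\hat x_i|/t^2$ to first order. As $\delta\to0$, the limit of the recovery factor is thus at least $\sqrt{n-1}/(t^2(n-1+w))$. When $t\to0$, this is unbounded for the first method and tends to $\sqrt{n-1}$ for the second.
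\end{myexample}

For $\beta<1$ it suffices to change the weights and to impose \eqref{eq:beta} as a constraint.

\begin{proposition}\label{prop:small}
Let $A$ be a $\beta$-perturbation of a Cauchy matrix $C$, with $\beta<1$. Let $\hat z$ minimize
\[
 \Psi(z)=\sum_{i,j}|A_{ij}|^2|A_{ij}d_{ij}(z)-1|^2
\]
over the convex set defined by \eqref{eq:beta}. Then
\[
 \|A-\cau(\hat z)\|_\fro\le\frac{1+\beta}{1-\beta}\,\|A-C\|_\fro .
\]
If $A$ is real, then $\hat z$ can be chosen real.
\end{proposition}

\begin{proof}
A feasible $z$ satisfies $1-\beta\le|A_{ij}d_{ij}(z)|\le1+\beta$. Since $|a|\,|ad-1|=|ad|\,|a-1/d|$, it follows that
\[
 (1-\beta)\|A-\cau(z)\|_\fro\le\Psi(z)^{1/2}\le(1+\beta)\|A-\cau(z)\|_\fro .
\]
Apply the left inequality to $\hat z$ and the right one to the points of $C$. For real $A$, passing to $\re\hat z$ increases none of the numbers $|A_{ij}d_{ij}-1|$.
\end{proof}

After a slight increase of $\beta$, this convex program has interior points and can be solved to any accuracy in polynomial time.

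\section{A semidefinite recovery method}\label{sec:upper}

A small entry $A_{ij}$ tells us that $x_i$ and $y_j$ should be far apart, but it may give no information on the direction of $x_i-y_j$. This requirement is not convex in $z$. It becomes convex if we optimize over the first two moments of a random vector $z$.

Let $\mu\in\C^{2n}$ and let $S$ be Hermitian with $S\succeq\mu\mu^*$. Such pairs form a convex set. Define
\[
 \mu_{ij}=b_{ij}^T\mu,\qquad s_{ij}=b_{ij}^TSb_{ij},\qquad
 r_{ij}=|A_{ij}|^2s_{ij}-2\re(A_{ij}\mu_{ij})+1 .
\]
If $z$ has mean $\mu$ and $\mathbb E\,zz^*=S$, then $s_{ij}=\mathbb E|d_{ij}|^2$ and $r_{ij}=\mathbb E|A_{ij}d_{ij}-1|^2$. Our objective is
\begin{equation}\label{eq:Phi}
 \Phi_A(\mu,S)=\sum_{i,j}\Big(|A_{ij}|^2r_{ij}+\big(s_{ij}^{-1/2}-|A_{ij}|\big)_+^2\Big),
\end{equation}
with value $+\infty$ if some $s_{ij}$ vanishes. The first term is affine in $(\mu,S)$, and the second is the square of a nonnegative convex function. Hence $\Phi_A$ is convex. The next lemma compares it with \eqref{eq:nearest} in both directions.

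\begin{lemma}\label{lem:compare}
\begin{enumerate}
\item If $C=\cau(z)$ and $|A_{ij}|\le\kappa|C_{ij}|$ for all $i,j$, then $\Phi_A(z,zz^*)\le(1+\kappa^2)\|A-C\|_\fro^2$.
\item If $\Phi_A(\mu,S)$ is finite, then $\sum_{i,j}r_{ij}/s_{ij}\le9\,\Phi_A(\mu,S)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We argue entry by entry and drop the indices, writing $a=A_{ij}$ and $c=C_{ij}$. At $(z,zz^*)$ the summand in \eqref{eq:Phi} is
\[
 |a/c|^2|a-c|^2+(|c|-|a|)_+^2\le(\kappa^2+1)|a-c|^2 .
\]
For the second part, if $|a|^2s\ge1/4$ then $r/s\le4|a|^2r$. Otherwise $|a|<s^{-1/2}/2$, and $\sqrt r\le|a|\sqrt s+1$ gives
\[
 \sqrt{r/s}\le|a|+s^{-1/2}\le3\big(s^{-1/2}-|a|\big). \qedhere
\]
\end{proof}

We obtain Cauchy points by sampling a Gaussian vector with the computed moments. The error $|a-1/d|^2$ then has infinite expectation, but in the plane the divergence is only logarithmic. It is essential that the bound below is proportional to $r$, since $r$ may be very small.

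\begin{lemma}\label{lem:gauss}
Let $d=\mu+\sigma g$, where $\mu\in\C$, $\sigma\ge0$, and $g$ has density $e^{-|g|^2}/\pi$ on $\C$. Let $a\in\C$, $s=|\mu|^2+\sigma^2>0$ and $r=|a\mu-1|^2+|a|^2\sigma^2$. For $0<\tau\le1/16$,
\[
 \mathbb P(|d|^2<\tau s)\le9\tau,\qquad
 \mathbb E\Big[\,|a-1/d|^2\,\mathbf 1_{\{|d|^2\ge\tau s\}}\Big]\le27\log(1/\tau)\,\frac rs .
\]
\end{lemma}

\begin{proof}
Replacing $(a,d)$ by $(a\sqrt s,d/\sqrt s)$, we may assume $s=1$. The case $\sigma=0$ is immediate, so let $\sigma>0$.

We claim that the density $\pi^{-1}\sigma^{-2}e^{-|d-\mu|^2/\sigma^2}$ is at most $9\sigma^2/\pi$ on the disc $|d|\le1/4$. If $\sigma^2\ge7/16$, this follows from $\sigma^{-4}\le9$. Otherwise $|\mu|>3/4$, so $|d-\mu|>1/2$ on the disc. The inequality $e^{-t}\le4e^{-2}t^{-2}$ then bounds the exponential by $64e^{-2}\sigma^4\le9\sigma^4$. This proves the claim, and the probability bound follows.

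On the same disc $|d-\mu|\le5/4$. Since $\sigma\le1$, the Cauchy--Schwarz inequality gives
\[
 \sigma|ad-1|\le|a\mu-1|+\tfrac54|a|\sigma\le\sqrt{3r}.
\]
The integral of $|d|^{-2}$ over $\tau\le|d|^2\le1/16$ equals $\pi\log(1/(16\tau))$. Hence this annulus contributes at most $27r\log(1/(16\tau))$ to the expectation of $|ad-1|^2/|d|^2$. The region $|d|>1/4$ contributes at most $16\,\mathbb E|ad-1|^2=16r$. Finally, $16<27\log16$.
\end{proof}

\begin{proposition}\label{prop:round}
Suppose $\Phi_A(\mu,S)$ is finite. Let $z=\mu+(S-\mu\mu^*)^{1/2}g$, where $g$ has independent standard complex Gaussian entries. With probability at least $1/2$, we have $|d_{ij}(z)|\ge\sqrt{s_{ij}}/(6n)$ for all $i,j$, and
\[
 \|A-\cau(z)\|_\fro^2\le1944\log(6n)\,\Phi_A(\mu,S).
\]
\end{proposition}

\begin{proof}
Apply Lemma \ref{lem:gauss} to every $d_{ij}(z)$ with $\tau=1/(36n^2)$. The first assertion fails with probability at most $9\tau n^2=1/4$. By Lemma \ref{lem:compare}, the sum of the truncated errors has expectation at most $486\log(6n)\Phi_A(\mu,S)$. By Markov's inequality, it exceeds four times this bound with probability at most $1/4$.
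\end{proof}

Algorithm \ref{alg:sdp} combines this rounding with a thresholding step that removes entries dominated by additive noise. It does not need to know the size of the perturbation.

\begin{algorithm}[ht]
\LinesNumbered
\DontPrintSemicolon
\caption{Recovery of Cauchy points from the relaxation \eqref{eq:Phi}}\label{alg:sdp}
\KwIn{Matrix $A\in\C^{n\times n}$, tolerance $0<\eta\le1$}
\KwOut{Cauchy points $\hat z$}
\BlankLine
\For{$\theta\in\{0\}\cup\{|A_{ij}|:i,j=1,\ldots,n\}$}{
Obtain $B$ from $A$ by zeroing the entries of modulus at most $\theta$\;
Minimize $\Phi_B(\mu,S)$ to within $\eta^2$, subject to $S\succeq\mu\mu^*$ and $\mathrm{trace}(S)\le64n^5/\eta^2$\;
Sample $z_\theta=\mu+(S-\mu\mu^*)^{1/2}g$ until $\|B-\cau(z_\theta)\|_\fro\le45\sqrt{\log(6n)\Phi_B(\mu,S)}+\eta$\;
}
Return the vector $z_\theta$ that minimizes $\|A-\cau(z_\theta)\|_\fro$\;
\end{algorithm}

\begin{theorem}\label{thm:upper}
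Algorithm \ref{alg:sdp} runs in expected time polynomial in the size of its input. Let $\widehat C=\cau(\hat z)$ be its result. For every Cauchy matrix $C$ and all $\beta,\varepsilon\ge0$ such that
\[
 |A_{ij}-C_{ij}|\le\beta|C_{ij}|+\varepsilon\qquad\text{for all } i,j,
\]
we have
\[
 \|\widehat C-C\|_\fro\le112\,(1+\beta)\sqrt{\log(6n)}\ \big(\|A-C\|_\fro+2n\varepsilon+\eta\big).
\]
\end{theorem}

\begin{proof}
The running time follows from Proposition \ref{prop:round} and the Appendix. Put $\kappa=1+\beta$ and $\Delta=\|A-C\|_\fro+2n\varepsilon+\eta$.

In one of the iterations, the zeroed entries are exactly those of modulus at most $2\varepsilon$. For that iteration, $\|A-B\|_\fro\le2n\varepsilon$. Moreover, $|B_{ij}|\le2\kappa|C_{ij}|$, because a surviving entry satisfies $|A_{ij}|/2\le|A_{ij}|-\varepsilon\le\kappa|C_{ij}|$.

Next we bring the points $z$ of $C$ into a bounded region. Let $\lambda=2n/\eta$. Shorten to $\lambda$ every larger gap between consecutive real parts of the $2n$ points, and do the same for the imaginary parts. After a translation, we obtain points $z'$ with real and imaginary parts in $[0,2n\lambda]$, so that $\|z'\|_2^2\le64n^5/\eta^2$. For each $i,j$, either $d_{ij}(z')=d_{ij}(z)$ or $\lambda\le|d_{ij}(z')|\le|d_{ij}(z)|$. Thus $C'=\cau(z')$ satisfies $|C'_{ij}|\ge|C_{ij}|$ and $\|C'-C\|_\fro\le2n/\lambda=\eta$. In particular, $\|B-C'\|_\fro\le\Delta$.

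The pair $(z',z'z'^*)$ is feasible in the minimization step. By Lemma \ref{lem:compare}, the computed pair satisfies
\[
 \Phi_B(\mu,S)\le(1+4\kappa^2)\Delta^2+\eta^2\le6\kappa^2\Delta^2 .
\]
The stopping test and the choice of $\hat z$ now give
\[
 \|A-\widehat C\|_\fro\le2n\varepsilon+111\,\kappa\sqrt{\log(6n)}\,\Delta+\eta .
\]
Adding $\|A-C\|_\fro$ completes the proof.
\end{proof}

For $\beta$-perturbations we take $\varepsilon=0$. For additive noise with entries $\pm\delta$, as in \cite[Example 6]{BFM}, we take $\beta=0$ and $\varepsilon=\delta$, so that $n\varepsilon=\|A-C\|_\fro$. In both cases the recovery factor is $O(\sqrt{\log n})$, up to the tolerance $\eta$.

If the points are real and the perturbation preserves signs, the same objective needs no rounding, however close to zero the entries of $A$ are.

\begin{proposition}\label{prop:real}
Let $A$ be real, and let $C$ be a Cauchy matrix with real points such that $0<A_{ij}/C_{ij}\le\kappa$ for all $i,j$. The function $z\mapsto\Phi_A(z,zz^T)$ is convex on the set of real $z$ with $A_{ij}d_{ij}(z)>0$ for all $i,j$. A minimizer $\hat z$ on this set satisfies
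\[
 \|A-\cau(\hat z)\|_\fro\le\sqrt{1+\kappa^2}\,\|A-C\|_\fro .
\]
\end{proposition}

\begin{proof}
With $t=A_{ij}d_{ij}(z)>0$, the summand in \eqref{eq:Phi} is $A_{ij}^2\big((t-1)^2+(1/t-1)_+^2\big)$. It is convex in $t$ and tends to infinity as $t\to0$ or $t\to\infty$, so a minimizer exists. It is also at least $A_{ij}^2(1-1/t)^2=(A_{ij}-1/d_{ij}(z))^2$. Now apply the first part of Lemma \ref{lem:compare}.
\end{proof}

\section{A matching lower bound}\label{sec:lower}

The logarithm in Theorem \ref{thm:upper} comes from one step of the analysis of the rounding. We now show that it belongs to the problem itself.

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ with the following property. Given $A\in\C^{n\times n}$ and an integer $T\ge1$, it is NP-hard to distinguish between these two cases:
\begin{enumerate}
\item $A$ is a $1$-perturbation of a Cauchy matrix $C$ with $\|A-C\|_\fro\le T$;
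\item every matrix $C$ with complex Cauchy points satisfies $\|A-C\|_\fro\ge c\sqrt{\log n}\;T$.
\end{enumerate}
This remains true when $n$ is required to exceed any fixed number.
\end{theorem}

The idea is to arrange the Cauchy points in rigid bodies, each of which the data determine up to a small translation. The bodies carry segments that are densely filled with points, $\rho$ per unit length. Two nearby segments that keep clear of each other contribute $O(\rho^2)$ to the squared error. If they cross, or if one of them breaks to avoid the crossing, they contribute a multiple of $\rho^2\log n$. Choosing translations that avoid most crossings will be NP-hard.

\subsection{From colorings to forbidden quadrants}

We use the following result.

\begin{theorem}[Guruswami and Khanna \cite{GK}]\label{thm:GK}
There is $\varepsilon_0>0$ such that it is NP-hard to distinguish $3$-colorable graphs from graphs in which every $4$-coloring leaves at least a fraction $\varepsilon_0$ of the edges monochromatic.
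\end{theorem}

Let $G$ be a graph with $m$ edges and vertices $h=1,\ldots,\nu$. We discard isolated vertices, so $\nu\le2m$. By taking disjoint copies, we may assume that $m$ exceeds any fixed constant, and we do so without further mention.

Introduce complex variables $\xi_1,\ldots,\xi_\nu$ and $\zeta_1,\ldots,\zeta_{2m}$. A {\em constraint} $(h,v,p,\sigma)$, with $p\in\mathbb Z[\iu]$ and $\sigma\in\{\pm1\}^2$, requires $\xi_h-\zeta_v$ to lie outside the closed quadrant
\[
 Q(p,\sigma)=\{p+\sigma_1s'+\iu\sigma_2s:\ s,s'\ge0\}.
\]
Each edge $\{h,h'\}$, $h<h'$, is given two variables $\zeta_v,\zeta_{v'}$ of its own and twelve constraints. Writing a difference as $a+\iu b$, the forbidden quadrants are as follows:
\[
\begin{array}{lll}
 \xi_h-\zeta_v\ \text{and}\ \xi_{h'}-\zeta_v: & \{a\ge-21,\ b\ge1\}, & \{a\ge21,\ b\le1\},\\
 & \{a\le21,\ b\le-1\}, & \{a\le-21,\ b\ge-1\};\\[3pt]
 \xi_h-\zeta_{v'}: & \{a\ge-8,\ b\ge-1\}, & \{a\le8,\ b\le1\};\\[3pt]
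 \xi_{h'}-\zeta_{v'}: & \{a\le8,\ b\ge-1\}, & \{a\ge-8,\ b\le1\}.
\end{array}
\]
In all cases $|p|\le22$, and there is at most one constraint for each triple $(h,v,\sigma)$.

\begin{lemma}\label{lem:quadrants}
\begin{enumerate}
\item If $G$ is $3$-colorable, the variables can be given values of modulus at most $20$ so that every difference is at distance at least $1$ from its forbidden quadrants.
\item If every $4$-coloring of $G$ has at least $\varepsilon_0m$ monochromatic edges, then every assignment violates at least $\varepsilon_0m$ constraints.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first part, let $\xi_h\in\{-20,0,20\}$ encode the color of $h$. For an edge $\{h,h'\}$ take $\zeta_v=0$. Take $\zeta_{v'}=(\xi_h+\xi_{h'})/2-2\iu$ if $\xi_h<\xi_{h'}$, and $\zeta_{v'}=(\xi_h+\xi_{h'})/2+2\iu$ otherwise. The distances are read off from the list.

For the second part, suppose that the twelve constraints of an edge hold. The first four quadrants cover the complement of the rectangle $|a|<21$, $|b|<1$. Hence $|\re(\xi_h-\xi_{h'})|<42$ and $|\im(\xi_h-\xi_{h'})|<2$. The imaginary parts of $\xi_h-\zeta_{v'}$ and $\xi_{h'}-\zeta_{v'}$ are therefore both at least $-1$ or both at most $1$. In either case, one of the real parts is below $-8$ and the other is above $8$. Thus $16<|\re(\xi_h-\xi_{h'})|<42$, and the coloring $h\mapsto\lfloor\re\xi_h/16\rfloor\bmod4$ is proper on this edge.
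\end{proof}

\subsection{Construction of the matrix}

Set
\[
 q=m^3,\quad L=q^7,\quad \ell=q^8,\quad D=10\ell,\quad \Lambda=(2m+1)D,\quad \rho=2q^{10}.
\]
We place {\em sites} in the plane. Each site is a row site or a column site, and has a multiplicity $\omega$. It gives rise to $\omega$ row indices or $\omega$ column indices of $A$, and its location is the {\em nominal position} of these indices. The sites are grouped into {\em bodies}, one for each variable. A body consists of a backbone and some probes.

\medskip\noindent{\em Backbones.}
The backbone of $\xi_h$ has sites $k+\iu hD$ for $k=1,\ldots,\Lambda$. The backbone of $\zeta_v$ has sites $vD+\iu k$ for $k=1,\ldots,\Lambda$, except that the values
\[
 hD-L<k\le hD+L,\qquad h=1,\ldots,\nu,
\]
are omitted. Thus a vertical backbone has a gap wherever it passes a horizontal one. The two sites next to a gap are called {\em piers} and have multiplicity $\rho q^{15}$. The other backbone sites are called {\em ordinary} and have multiplicity $\rho q^5$. Odd values of $k$ give row sites and even values give column sites. The types alternate along every backbone, also across the gaps.

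\medskip\noindent{\em Probes.}
For a constraint $(h,v,p,\sigma)$, let $t=vD+\iu hD+\ell(-\sigma_1+\iu\sigma_2)$. The body of $\xi_h$ receives a vertical probe and the body of $\zeta_v$ a horizontal probe, with sites
\begin{equation}\label{eq:probes}
\begin{array}{ll}
 t-\iu\sigma_2s, & \quad 0<s\le\ell-1,\\[2pt]
 t+p+\sigma_1s', & \quad 0<s'\le\ell-\sigma_1\re p-1,
\end{array}
\end{equation}
respectively, where $s$ and $s'$ run through the multiples of $1/\rho$. These sites have multiplicity one and alternate in type. The two probes are called {\em partners}. Each probe is perpendicular to its own backbone and ends at distance $1$ from an ordinary site of it, which we call its {\em foot}.

\medskip
There are equally many row and column indices, say $n$, and $m\le n\le m^{O(1)}$. Sites of different bodies are separated as follows.
\begin{itemize}
\item Backbone sites are at distance at least $L$. The distance is at least $D$ if the backbones are parallel.
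\item A probe is at distance at least $\ell/2$ from all sites of other bodies, except those of its partner.
\end{itemize}
For the second statement, note that a probe lies within $2\ell$ of the point $vD+\iu hD$, and these points are at least $10\ell$ apart. Around one such point, different constraints have different $\sigma$, and so occupy different quarters of the plane. Within its quarter, the vertical probe is at distance $\ell$ from the vertical axis, and the horizontal probe is at distance at least $\ell-22$ from the horizontal axis.

Let $d^0_{ij}$ be the nominal position of the row index $i$ minus that of the column index $j$. Define
\begin{equation}\label{eq:A}
 A_{ij}=\begin{cases}0&\text{if $i,j$ belong to different bodies and } |d^0_{ij}|<100,\\ 1/d^0_{ij}&\text{otherwise.}\end{cases}
\end{equation}
Zeros occur only between partners. The matrix $A$ can be computed from $G$ in polynomial time.

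\subsection{The error for a colorable graph}

\begin{proposition}\label{prop:yes}
If $G$ is $3$-colorable, then $A$ is a $1$-perturbation of a Cauchy matrix $C$ with $\|A-C\|_\fro^2=O(\rho^2m)$.
\end{proposition}

\begin{proof}
Translate each body by the value of its variable in the first part of Lemma \ref{lem:quadrants}. Take the resulting positions as Cauchy points, and let $d_{ij}$ be their differences. Within a body, $A_{ij}=C_{ij}$. Between different bodies, $|d_{ij}-d^0_{ij}|\le40$. Hence, if $|d^0_{ij}|\ge100$,
\begin{equation}\label{eq:far}
 |A_{ij}d_{ij}-1|\le0.4,\qquad |A_{ij}-C_{ij}|=O(|d^0_{ij}|^{-2}).
\end{equation}
For partner sites with parameters $s,s'$ in \eqref{eq:probes}, we have
\[
 \pm d_{ij}=\xi_h-\zeta_v-(p+\sigma_1s'+\iu\sigma_2s),
\]
so $|d_{ij}|\ge1$. Therefore $C$ is well defined, and $A$ is a $1$-perturbation of it.

For partner sites we also have $|d^0_{ij}|\ge(s+s')/\sqrt2-22$. Together with \eqref{eq:far} and $|C_{ij}|\le1$, this gives $|A_{ij}-C_{ij}|=O((1+s+s')^{-2})$. A pair of partners thus contributes at most a constant times
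\[
 \rho^2\int_0^\infty\!\!\int_0^\infty(1+s+s')^{-4}\,ds\,ds'=\rho^2/6
\]
to the squared error. There are $12m$ such pairs.

By \eqref{eq:far}, it remains to sum $|d^0_{ij}|^{-4}$ over the other pairs of indices in different bodies. Suppose that a line carries $O(\lambda)$ indices in each unit interval, all at distance at least $R\ge1$ from a given point. Then their inverse fourth-power distances to that point sum to $O(\lambda R^{-3})$. There are $O(m)$ backbones, $O(m)$ probes, $O(m^2)$ piers and $O(m\rho\ell)$ probe indices. We obtain the following bounds, in units of $\rho^2$ and up to constants.
\begin{center}
\begin{tabular}{ll}
\toprule
Pairs of sites & Contribution\\
\midrule
ordinary--ordinary, perpendicular backbones & $m^2q^{10}L^{-2}=m^2q^{-4}$\\
ordinary--ordinary, parallel backbones & $m^2q^{10}\Lambda D^{-3}=O(m^3q^{-6})$\\
pier--ordinary & $m^3q^{20}L^{-3}=m^3q^{-1}$\\
pier--pier & $m^4q^{30}D^{-4}=O(m^4q^{-2})$\\
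probe--ordinary, probe--probe (not partners) & $m^2\ell q^5\ell^{-3}=m^2q^{-11}$\\
probe--pier & $m^3\ell q^{15}\ell^{-4}=m^3q^{-9}$\\
\bottomrule
\end{tabular}
\end{center}
The first line uses $\sum_{k\in\mathbb Z}\sum_{|k'|\ge L}(k^2+k'^2)^{-2}=O(L^{-2})$. Since $q=m^3$, every line is $O(1)$.
\end{proof}

\subsection{The error for a graph that is far from colorable}

Throughout this subsection, $C$ is an arbitrary Cauchy matrix such that $E=A-C$ satisfies $\|E\|_\fro\le\rho m$. The {\em displacement} $u_i$ of an index $i$ is its Cauchy point minus its nominal position. We regard row and column indices as distinct objects, so that $d_{ij}=d^0_{ij}+u_i-u_j$. We shall use repeatedly the implication
\begin{equation}\label{eq:link}
 A_{ij}=1/d^0_{ij},\quad |d^0_{ij}E_{ij}|\le\tfrac12
 \qquad\Longrightarrow\qquad |u_i-u_j|\le2|d^0_{ij}|^2|E_{ij}| .
\end{equation}
Indeed, the hypotheses give $|d_{ij}|\le2|d^0_{ij}|$, and $|u_i-u_j|=|d_{ij}d^0_{ij}E_{ij}|$.

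Choose one index from each site, independently and uniformly at random, and call it the {\em representative} of the site. Let $\omega_i$ be the multiplicity of the site of $i$. The sum of $\omega_i\omega_j|E_{ij}|^2$ over the representatives has expectation $\|E\|_\fro^2$. We can therefore fix a choice for which
\begin{equation}\label{eq:reps}
 \sum_{\text{representatives } i,j}\omega_i\omega_j|E_{ij}|^2\le\rho^2m^2 .
\end{equation}
Define the {\em shift} of a body as the displacement of the representative of its first backbone site. We assign these shifts to the variables $\xi_h$ and $\zeta_v$.

\begin{lemma}\label{lem:backbone}
The displacement of every backbone representative is within $1/m$ of the shift of its body. Moreover, $|\xi_h-\zeta_v|\le\ell/2$ for all $h,v$.
\end{lemma}

\begin{proof}
Consider the pairs of consecutive representatives along a backbone. At most $\Lambda\le30mq^8$ of them have $|d^0_{ij}|=1$ and $\omega_i\omega_j\ge\rho^2q^{10}$. The others, at most $2m$, span a gap and have $|d^0_{ij}|\le3q^7$ and $\omega_i\omega_j=\rho^2q^{30}$. By \eqref{eq:reps}, all these pairs satisfy the hypotheses of \eqref{eq:link}. Summing over them with the Cauchy--Schwarz inequality,
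\[
 \sum|u_i-u_j|\le2\rho m\bigg(\sum\frac{|d^0_{ij}|^4}{\omega_i\omega_j}\bigg)^{1/2}
 \le2m\,(192\,m\,q^{-2})^{1/2}\le\frac1m .
\]

For the second claim, take the pier $vD+\iu(hD-L)$. One of the sites $vD+\iu hD$ and $vD+1+\iu hD$ of the backbone of $\xi_h$ has the opposite type. For the corresponding representatives, $L\le|d^0_{ij}|\le2L$, and $|E_{ij}|\le mq^{-10}$ by \eqref{eq:reps}. Hence \eqref{eq:link} gives $|u_i-u_j|\le8mq^4$, and $|\xi_h-\zeta_v|\le8mq^4+2/m\le\ell/2$.
\end{proof}

Call a probe index {\em accurate} if its displacement is within $3/m$ of the shift of its body. Call a probe {\em intact} if the sum of $|E_{ij}|^2$ over its row and column indices is at most $\rho^2(\log m)/16$. The next lemma shows that a probe can only be broken at a logarithmic cost.

\begin{lemma}\label{lem:probe}
In an intact probe, every half-open subsegment of length $r\ge1/m$ contains at least $\rho r/5$ accurate row indices and at least $\rho r/5$ accurate column indices.
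\end{lemma}

\begin{proof}
Number the sites of the probe consecutively. For odd $k$, two sites whose numbers differ by $k$ have opposite types. Let $F_k$ be the sum of $|E_{ij}|^2$ over all such pairs. The sum of $1/k$ over odd $k\le m$ is at least $(\log m)/2$. Since the probe is intact, there is an odd $k\le m$ with $F_k\le\rho^2/(8k)$. Fix this $k$.

The residue classes modulo $k$ are chains with links of nominal length $k/\rho$, and $F_k$ is the total squared error of their links. Call a class {\em good} if its links contribute at most $\rho^2/(4k^2)$ to $F_k$. At least $k/2$ classes are good. Every link of a good class satisfies the hypotheses of \eqref{eq:link}, and a class has at most $2\rho\ell/k$ links. Thus any two displacements in a good class differ by at most
\[
 2\Big(\frac k\rho\Big)^2\Big(\frac{2\rho\ell}k\Big)^{1/2}\frac\rho{2k}
 =\Big(\frac{2\ell k}\rho\Big)^{1/2}=\frac{\sqrt k}q\le\frac1m .
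\]

We now tie each class to the backbone. Since $k$ is odd, any $2k$ consecutive sites include one row site and one column site of each class. The last $\rho$ sites of the probe are within distance $2$ of its foot. Among them, each class has at least $\rho/(3k)$ sites of the type opposite to the foot. By \eqref{eq:reps}, one of these, paired with the representative of the foot, satisfies $|E_{ij}|^2\le3km^2/q^5$. By \eqref{eq:link}, the displacements of this pair differ by at most $8|E_{ij}|\le1/m$.

With Lemma \ref{lem:backbone}, it follows that all indices in good classes are accurate. Hence any $2k$ consecutive sites include at least $k/2$ accurate indices of each type. A subsegment of length $r\ge1/m$ therefore includes at least $\rho r/4-k\ge\rho r/5$ of each type.
\end{proof}

\begin{lemma}\label{lem:cross}
Suppose that the shifts violate a constraint. Then the sum of $|E_{ij}|^2$ over the row and column indices of its two probes is at least $10^{-4}\rho^2\log m$.
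\end{lemma}

\begin{proof}
We may assume that both probes are intact. As the constraint $(h,v,p,\sigma)$ is violated,
\[
 \xi_h-\zeta_v=p+\sigma_1s'_0+\iu\sigma_2s_0
\]
with $s_0,s_0'\ge0$. Lemma \ref{lem:backbone} gives $s_0,s_0'\le\ell/2+22$.

Let $r\in[1/m,1]$ be a power of two. Take an accurate row index $i$ on the vertical probe with $s-s_0\in(r,2r]$, and an accurate column index $j$ on the horizontal probe with $s'-s'_0\in(r,2r]$. Both ranges lie within the probes, so Lemma \ref{lem:probe} provides at least $(\rho r/5)^2$ such pairs. For each of them, \eqref{eq:probes} gives
\[
 |d_{ij}|\le|\sigma_1(s'-s'_0)+\iu\sigma_2(s-s_0)|+6/m\le10r .
\]
Thus $|C_{ij}|\ge1/(10r)$. On the other hand, $|A_{ij}|\le1/100$ by \eqref{eq:A}, so $|E_{ij}|\ge1/(20r)$. These pairs contribute at least $10^{-4}\rho^2$. There are at least $\log m$ values of $r$, and they involve disjoint sets of pairs.
\end{proof}

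\begin{proof}[Proof of Theorem \ref{thm:lower}]
Given a graph as in Theorem \ref{thm:GK}, form the matrix \eqref{eq:A}. Let $T=K\rho\lceil\sqrt m\,\rceil$, where $K$ is a sufficiently large absolute integer. If $G$ is $3$-colorable, the first case holds by Proposition \ref{prop:yes}.

Suppose instead that every $4$-coloring has at least $\varepsilon_0m$ monochromatic edges, and let $C$ be any Cauchy matrix. If $\|A-C\|_\fro\le\rho m$, then the shifts are defined, and they violate at least $\varepsilon_0m$ constraints by Lemma \ref{lem:quadrants}. Different constraints have disjoint probes. So Lemma \ref{lem:cross} shows that, in all cases,
\[
 \|A-C\|_\fro^2\ge\min\{\rho^2m^2,\ 10^{-4}\varepsilon_0\rho^2m\log m\}.
\]
Since $n\le m^{O(1)}$, the right-hand side is at least $c^2T^2\log n$ for a constant $c>0$.
\end{proof}

Combining the two main theorems, we obtain the announced threshold.

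\begin{corollary}\label{cor:threshold}
Fix $\beta\ge1$. From a $\beta$-perturbation $A$ of a Cauchy matrix $C$ and a tolerance $\eta>0$, one can compute in expected polynomial time complex Cauchy points whose matrix $\widehat C$ satisfies
\[
 \|\widehat C-C\|_\fro\le\gamma(n)\big(\|A-C\|_\fro+\eta\big),\qquad \gamma(n)=O(\sqrt{\log n}).
\]
No such algorithm with $\gamma(n)=o(\sqrt{\log n})$ exists unless $\mathrm{NP}=\mathrm{RP}$, and no deterministic one exists unless $\mathrm P=\mathrm{NP}$.
\end{corollary}

\begin{proof}
The first claim is Theorem \ref{thm:upper} with $\varepsilon=0$. For the second, run the algorithm on an instance of Theorem \ref{thm:lower} with $\eta=1$, and stop it at twice its time bound. Accept if it has returned a Cauchy matrix with $\|A-\widehat C\|_\fro\le(1+2\gamma(n))T$. In the first case this happens with probability at least $1/2$, and with certainty if the algorithm is deterministic. In the second case it never happens, once $n$ is large.
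\end{proof}

\begin{remark}\rm
The hard instances are small perturbations in the normwise sense. In Proposition \ref{prop:yes}, two adjacent backbone sites give $\|C\|_\fro\ge\rho q^5$, so $\|A-C\|_\fro/\|C\|_\fro\le n^{-c'}$ for a constant $c'>0$. Exact zeros are not essential either. Replacing them by $1/n$ changes $A$ by at most $1$ in norm and yields a $(1+140/n)$-perturbation of $C$. Thus the lower bound also holds, for any fixed $\beta>1$, for the matrices without zero entries considered in \cite{LL,BFM}.
\end{remark}

\begin{remark}\rm
Two questions remain open. Without any assumption on the perturbation, Theorem \ref{thm:upper} with $\beta=0$ and $\varepsilon=\max_{i,j}|A_{ij}-C_{ij}|$ only gives the factor $O(n\sqrt{\log n})$, against the lower bound $c\sqrt{\log n}$. We also do not know the threshold when the output points must be real and the perturbation may erase entries or change signs. Both main proofs use the plane: the rounding needs $|d|^{-2}$ to diverge only logarithmically, and the construction needs room for the backbones to pass each other.
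\end{remark}

\appendix
\section{Finite precision in Algorithm \ref{alg:sdp}}

The minimization step is a semidefinite program of polynomial size. Indeed, for $t\ge0$ and $a\ge0$, the inequality $(s^{-1/2}-a)_+\le t$ holds if and only if there is a real $w$ with
\[
 \begin{pmatrix}s&w\\w&1\end{pmatrix}\succeq0,\qquad
 \begin{pmatrix}w&1\\1&t+a\end{pmatrix}\succeq0 .
\]

To bound its bit complexity, note that $(\mu,S)=(0,I)$ is strictly feasible. Any pair with $\Phi_B(\mu,S)\le\Phi_B(0,I)$ satisfies
\[
 s_{ij}\ge\Big(\max_{k,l}|B_{kl}|+\Phi_B(0,I)^{1/2}\Big)^{-2}.
\]
Hence we may add the constraints $s_{ij}\ge s_{\min}$, for a rational $s_{\min}\in(0,1]$ of polynomial bit length, without changing the minimum. The feasible set is then compact and convex, has a radius of polynomial bit length, and contains a ball of inverse polynomial radius around $(0,I)$. On this set, $\Phi_B$ has a Lipschitz constant of polynomial bit length. The ellipsoid method \cite[Ch.\ 4]{GLS} finds a nearly feasible and nearly optimal pair in time polynomial in these data and in the number of accurate bits. A small step towards $(0,I)$ makes the pair feasible, with error at most $\eta^2$ in the objective.

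On the event in Proposition \ref{prop:round}, all $|d_{ij}(z)|$ are at least $\sqrt{s_{\min}}/(6n)$. It is therefore enough to compute the Gaussian sample with polynomially many bits in order to change $\|B-\cau(z)\|_\fro$ by at most $\eta/2$. Since $1944<45^2$, such a sample passes the stopping test with probability at least $1/3$, even if the test uses a slightly smaller rational threshold. The test is applied to the computed points, so the error bound of Theorem \ref{thm:upper} holds in every run.

\end{document}
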